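# Optimal cost of level set estimation under unknown input uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks which candidate inputs of a black-box function have values above a threshold. Inatsu, Karasuyama, Inoue and Takeuchi studied this problem for a Gaussian process when each action has a price and lands at a random input. They proved termination and bounded the number of trials. We determine the optimal cost to first order, and attain it without knowing or modelling the input distributions. The main bound is non-asymptotic and holds for general kernels. The exponent of its failure probability is optimal up to a logarithmic factor. Under a mild regularity condition we also obtain matching asymptotic bounds on the cost at fixed confidence and on the Bayes error at fixed budget. The lower bounds apply to policies that know the input distributions. For discrete inputs and for Matérn kernels, the leading constants are explicit.

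## 1 Introduction

This paper concerns *level set estimation* (LSE). Given an expensive function $f$, a threshold $h$ and a set $\Omega$ of $N$ inputs, one must decide on which side of $h$ each value $f(x)$ lies. A typical use is to find the part of a specimen that meets a specification. The instrument may miss the requested position, and more precise instruments cost more.

Inatsu et al. (2020), called IKIT below, formalized this situation with a Gaussian process (GP) prior. Their main result (Theorems 2–7) says that their algorithm terminates almost surely, even if the input distributions are unknown. With probability $1-\delta$, its number of trials is at most of order
$$
\frac{N\,T^*\log(NT^*/\delta)}{p^*\,\tilde p^*}. \tag{1}
$$
Here $T^*$ observations near a candidate suffice to classify it, $p^*$ is the rate of random exploration, and $\tilde p^*$ is the least probability that a random action lands near a given candidate.

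The proof of (1) uses only the randomly chosen trials. It therefore ignores costs and does not show what a good choice of actions can save. It also has no converse. We replace it by matching upper and lower bounds.

**Related works.** GP-based LSE with controlled inputs was analysed by Gotovos et al. (2013), by Bogunovic et al. (2016), who allow costs, and more recently by Inatsu et al. (2024) and Ishibashi et al. (2025). Mason et al. (2022) use kernel experimental design and match a lower bound for linear models up to logarithmic factors. Degenne et al. (2020) obtain asymptotic optimality in finite dimension. Both papers need controlled inputs.

Poiani et al. (2023) and Reddy et al. (2023) study best arm identification when an action pulls a random arm. In that model, unknown pulling probabilities cost nothing as $\delta\to0$; see Abouei et al. (2026) for a related objective. This is the closest precedent for Theorem 4, but it concerns finitely many unrelated arms. Here the inputs may fill a continuum, and precision need not grow linearly with cost.

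The two-stage screening in Section 4.2 comes from Komiyama et al. (2021), who determine the Bayesian simple regret of Bernoulli bandits up to a constant factor. The role of the prior density of near ties appears there and in Huang et al. (2026).

Several tools are also borrowed:

- optimism for concave objectives (Agrawal and Devanur, 2014);
- learning a design online (Fontaine et al., 2021);
- replanning when a count doubles (Jaksch et al., 2010);
- concentration through ridge leverage (Alaoui and Mahoney, 2015).

**Conceptual description of the problem setting.** Each action supplies an unknown average amount of information about every candidate. If these averages were known, a convex program would give the cheapest adequate mixture of actions. We solve this program with deliberately inflated estimates. A small amount of general exploration then supplies enough information to make up for all of the inflation.

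**Contributions.**

- Under the assumptions of IKIT, we remove the factor $N$ from (1) and make the logarithm additive (Theorem 1). This step is elementary.
- Our main result replaces (1) by the value of a convex program, with constant arbitrarily close to one and with a matching lower bound (Theorem 2). Its failure exponent is nearly optimal (Theorem 3).
- Two extensions are first-order optimal among all policies, at fixed confidence (Theorem 4) and at fixed budget (Theorem 5).
- For a Matérn kernel of smoothness $\nu$ in dimension $d$, with input densities and tolerance $\epsilon$, bound (1) is at least of order $\epsilon^{-2-d}$. Theorem 2 gives order $\epsilon^{-2-d/\nu}$, with the exact constant.

## 2 Preliminaries

Let $\Omega\subset D\subset\mathbb R^d$. There are $m$ actions. Action $a$ costs $c_a>0$, draws an input $s\sim P_a$ in $D$, and reveals $s$ together with $f(s)$ plus independent $\mathcal N(0,v_a)$ noise, where $v_a>0$. In IKIT an action is a requested point with a choice of equipment. Write $c_\Sigma=\sum_a c_a$ and $c_{\min}=\min_a c_a$.

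We generate in advance the inputs $s_{a,1},s_{a,2},\dots$ and the noises of the successive trials of each action. They are independent of $f$.

**Definition 1.** A labelling of $\Omega$ *errs* if some $x$ is labelled high although $f(x)<h-\epsilon$, or low although $f(x)>h+\epsilon$.

A *policy* chooses actions from past data, possibly at random, stops almost surely, and outputs a labelling. Except in Theorem 3, the policies in our lower bounds may know the $P_a$. Our algorithms never use them.

### 2.1 Gaussian process

Let $f\sim\mathcal{GP}(0,k)$. We take $k$ bounded and measurable, with $k(x,x)>0$ on $\Omega$ and a separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi(s)=k(s,\cdot)$. The posterior of $f(x)$ after $t$ trials is $\mathcal N(\mu_t(x),\sigma_t^2(x))$, given by the usual formulas. This remains true at stopping times, because a policy depends on $f$ only through the data.

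For a positive invertible operator $V$ on $\mathcal H$, define
$$
\tau_x(V)=\frac1{\langle\phi(x),V^{-1}\phi(x)\rangle}=\min\{\langle u,Vu\rangle:\ u\in\mathcal H,\ u(x)=1\}.
$$
This function of $V$ is concave, positively homogeneous, and increasing in the semidefinite order $\preceq$. For an allocation $w\in[0,\infty)^m$ and a vector $n$ of trial counts, let
$$
M_a=\frac1{v_a}\int\phi\otimes\phi\,dP_a,\qquad \hat M_a(l)=\frac1{l\,v_a}\sum_{i\le l}\phi(s_{a,i})\otimes\phi(s_{a,i}),
$$
$$
V(w)=I+\sum_a w_aM_a,\qquad \hat V_n(w)=I+\sum_a w_a\hat M_a(n_a).
$$
If $n_a=0$, we require $w_a=0$ in $\hat V_n(w)$ and omit that term. With counts $n$, the posterior precision is $\sigma_t^{-2}(x)=\tau_x(\hat V_n(n))$.

### 2.2 Optimal allocations

**Definition 2.** For precision targets $j\in(0,\infty)^\Omega$, a budget $B$ and a nonempty $S\subset\Omega$, let
$$
B^*(j)=\min\{c\cdot w:\ \tau_x(V(w))\ge j_x\text{ for all }x\in\Omega\},
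$$
$$
J_S(B)=\max_{c\cdot w\le B}\ \min_{x\in S}\tau_x(V(w)),\qquad J_x=J_{\{x\}}.
$$

As in IKIT, fix exploration probabilities $\kappa_a>0$ with sum one. Put
$$
\bar c=c\cdot\kappa,\qquad w^0=\kappa/\bar c,\qquad \lambda=\min_a c_aw^0_a,\qquad G_B=V(Bw^0).
$$
The choice $\kappa_a\propto1/c_a$ gives $\lambda=1/m$. Directly from the definitions,
$$
V(w)\preceq G_B/\lambda\ \text{ if }c\cdot w\le B,\qquad V(tw)\succeq tV(w)\ \text{ if }0<t\le1. \tag{2}
$$
Consequently,
$$
\lambda\min_{x\in S}J_x\le J_S\le\min_{x\in S}J_x,\qquad J_x(B)=O(B),\qquad B^*(tj)\le tB^*(j)\ \ (0<t\le1). \tag{3}
$$
Finally, the *leverage*
$$
\ell(B)=\max_a\ \operatorname*{ess\,sup}_{s\sim P_a}\ v_a^{-1}\langle\phi(s),G_B^{-1}\phi(s)\rangle
$$
measures how much one observation can matter after exploration of cost $B$.

## 3 Proposed method

### 3.1 Credible interval and LSE

We use the classification rule of IKIT, with non-strict inequalities. A point is *classified* at time $t$ if
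$$
|\mu_t(x)-h|+\epsilon\ge\beta^{1/2}\sigma_t(x).
$$
Its label is the sign of $\mu_t(x)-h$. Whatever the responses are, every point is classified once
$$
\sigma_t^{-2}(x)\ge j_x\quad\text{for all }x\in\Omega \tag{4}
$$
holds with $j_x=\beta/\epsilon^2$. All termination theorems of IKIT are proved by establishing (4).

### 3.2 Acquisition function

Fix an overhead parameter $\gamma\in(0,1/10]$, and set
$$
\Lambda=m\log_2\frac{2}{\gamma^2\lambda},\qquad b=\frac{\gamma}{7\Lambda},\qquad \chi_n(w)=\sum_{a:\,n_a\ge1}\frac{w_a}{n_a},
$$
$$
\xi(B)=64m\Big(\frac B{c_{\min}}\Big)^2\exp\Big(-\frac{\gamma^2}{21\,\Lambda\,\ell(B)}\Big).
$$
Note that $mb\le\gamma/4$.

**Lemma 1.** For each $B>0$ there is an event $\mathcal G_B$, determined by the inputs $(s_{a,i})$, with $P(\mathcal G_B)\ge1-\xi(B)$. On this event, for all $n$ with $c\cdot n\le2B$ and all $w$,
$$
\pm\big(\hat V_n(w)-V(w)\big)\preceq\gamma V(w)+b\,\chi_n(w)\,G_B. \tag{5}
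$$

The proof is in Appendix A. The algorithm keeps a guess $R$ of the required budget, which we call its *scale*. Our acquisition function is $\tau_x(\bar V(w))$, where
$$
\bar V(w)=\hat V_n(w)+2b\,\chi_n(w)\,\hat V_n(Rw^0).
$$
Its reciprocal is an ordinary GP posterior variance for the inputs seen so far, with rescaled prior and noise variances. Since $\bar V$ is affine in $w$, each optimization below is a convex program in $m$ variables. Ties are broken by a fixed rule.

### 3.3 Proposed algorithm

The algorithm maintains an allocation $y=Ew^0+\sum_i\alpha_iw^{(i)}$, initially zero. We call $E$ the *exploration level*. Each other term is a *step*, with *plan* $w^{(i)}$ and *weight* $\alpha_i$.

When $y$ is raised, it moves along a straight line, and action $a$ is tried whenever $\lceil y_a\rceil$ increases. Thus $n=\lceil y\rceil$, and the cost so far is at most $c\cdot y+c_\Sigma$.

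A step is *live* if it was taken at a scale of at least $\gamma R$, where $R$ is the current scale. Let $W$ be the total weight of the live steps.

> **Algorithm 1** (targets $j$). Halt as soon as (4) holds.
>
> 1. Set $R=c_{\min}$ and raise $E$ to $\gamma R$.
> 2. While $W<1$:
>    - (a) Find the cheapest $w$ with $c\cdot w\le R$ and $\tau_x(\bar V(w))\ge(1+5\gamma)j_x$ for all $x\in\Omega$.
>    - (b) If there is none, double $R$ and raise $E$ to $\gamma R$.
>    - (c) Otherwise take the largest $\alpha\le1-W$ with $\alpha w\le y$ coordinatewise, and raise $y$ by $\alpha w$.
> 3. Keep raising $E$.

For LSE, take $j_x=\beta/\epsilon^2$, and stop earlier if all points are classified.

## 4 Extensions

Algorithm 1 does not use the responses to choose actions. The following two variants do.

### 4.1 Fixed confidence

> **Algorithm 2.** Run Algorithm 1 three times, each time starting from empty counts. The posterior uses all data. Stop as soon as all points are classified. The targets are:
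>
> 1. $j_x=\sqrt\beta$;
> 2. $j_x=(1+\gamma)\beta/\hat\Delta_x^2$, where $\hat\Delta_x=|\mu_t(x)-h|+\epsilon$ at the end of the first run;
> 3. $j_x=\beta/\epsilon^2$.

### 4.2 Fixed budget

Let $B\ge c_\Sigma/\gamma$ be given, and put $\rho=1/(\gamma\lambda)$.

> **Algorithm 3.** Keep $R=B$ throughout.
>
> 1. Raise $E$ to $\gamma B$. With the resulting posterior $(\mu_\circ,\sigma_\circ)$, put $r=\rho(\epsilon+\max_x\sigma_\circ(x))$ and $\hat S=\{x:|\mu_\circ(x)-h|\le r\}$.
> 2. Label the points outside $\hat S$ by the sign of $\mu_\circ(x)-h$. Stop if $\hat S$ is empty.
> 3. Take steps as in line 2(c) of Algorithm 1 until $W=1$. Each plan maximizes $\min_{x\in\hat S}\tau_x(\bar V(w))$ subject to $c\cdot w\le(1-3\gamma)B$.
> 4. Raise $E$ to $2\gamma B$, and label $\hat S$ by the sign of $\mu_t(x)-h$.

Its cost is always at most $(1-3\gamma)B+2\gamma B+c_\Sigma\le B$.

## 5 Theoretical results

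We keep the names of two assumptions of IKIT. Their (A1) concerns only their algorithm.

- **(A2)** Every $x\in\Omega$ is in the support of some $P_a$.
- **(A3)** The kernel is continuous at $(x,x)$ for every $x\in\Omega$.

Write $\mathscr N(x;r)$ for the ball of radius $r$ around $x$ in $D$. Let $T^*$ and $r_0>0$ be such that, for each $x\in\Omega$, any $T^*$ trials landing in $\mathscr N(x;r_0)$ force $\sigma_t^2(x)\le\epsilon^2/\beta$. IKIT show under (A3) that $T^*=\lfloor2\beta\epsilon^{-2}\max_av_a\rfloor+1$ works with a small enough $r_0$. Put $\tilde p^*=\min_x\sum_a\kappa_aP_a(\mathscr N(x;r_0))$.

**Theorem 1.** Assume (A2) and (A3). Let $\epsilon>0$ and $\beta=2\log(N/\delta)$. Algorithms 1 and 2 stop almost surely and err with probability at most $\delta$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$ the cost of Algorithm 1 is at most
$$
\frac{4\bar c\,\big(T^*+4\log(N/\delta')\big)}{\gamma\,\tilde p^*}+c_\Sigma .
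$$

The proof is in Appendix B. Here $\gamma$ plays the role of $p^*$ in (1). The next theorem is our main result.

**Theorem 2.** Let $j$ be any vector of targets.

(i) For every $B\ge\max\{B^*((1+7\gamma)j),\,c_\Sigma/\gamma\}$, Algorithm 1 reaches (4) at cost at most $(1+7\gamma)B$ with probability at least $1-\xi(B)$.

(ii) Every policy that stops only when (4) holds has expected cost at least $B^*(j)$. Moreover, for $0<B<B^*(j/(1+2\gamma))$, its cost exceeds $B$ with probability at least $1-\xi(B)$.

The proof is in Appendix C. The algorithm is given neither $B$ nor $\ell(B)$. For fixed $\gamma$, we have $\xi(B)\to0$ under the following condition.

- **(A4)** $\ell(B)\log B\to0$ as $B\to\infty$.

To check it, let $\bar P=\sum_aw^0_aP_a/v_a$. Average the inequality $u(s)^2\le2\|u\|^2\|\phi(s)-\phi(s')\|^2+2u(s')^2$ over $s'\in\mathscr N(s;r)$ with respect to $\bar P$. This gives
$$
\langle\phi(s),G_B^{-1}\phi(s)\rangle=\sup_{u\ne0}\frac{u(s)^2}{\langle u,G_Bu\rangle}\le2\sup_{s'\in\mathscr N(s;r)}\|\phi(s)-\phi(s')\|^2+\frac2{B\,\bar P(\mathscr N(s;r))}.
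$$
Hence (A2) and (A3) imply $J_S(B)\to\infty$ and $B^*(j)<\infty$.

The same inequality shows that $\ell(B)$ decays polynomially if $\phi$ is Hölder continuous and $\bar P(\mathscr N(s;r))$ is at least a fixed power of $r$, for small $r$ and all $s$ in the support of $\bar P$. Thus (A4) holds for Gaussian and Matérn kernels with, for example, uniform or truncated gamma perturbations on boxes. It also holds for every kernel if the supports are finite.

With $\lambda=1/m$, the exponent in $\xi(B)$ is of order $\gamma^2/(m\,\ell(B)\log(m/\gamma))$. Only the logarithm can be improved.

**Theorem 3.** Let $m\ge2$ and $\gamma\le1/20$, and let $l\ge2/\gamma$ be an integer. There are $m$ instances, with unit costs and uniform $\kappa$, that differ only in their input distributions. They share a target $j$, the value $B=B^*((1+7\gamma)j)$, and the value $\ell(B)\in[1/(2l),2/l]$. Any policy that is not told the instance and stops only when (4) holds satisfies, on one of them,
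$$
P\big(\text{cost}>(1+7\gamma)B\big)\ge\frac14\exp\Big(-\frac{2200\,\gamma^2}{m\,\ell(B)}\Big).
$$

The proof is in Appendix D. In particular, a small overhead cannot be guaranteed without some bound on the leverage.

The last two theorems compare with all policies, whatever their stopping rule. Define
$$
\Delta_x=|f(x)-h|+\epsilon,\qquad B_f(u)=B^*\big((u/\Delta_x^2)_{x\in\Omega}\big).
$$

**Theorem 4.** Assume (A2)–(A4). Fix $\epsilon>0$ and $\eta\in(0,1)$, put $\beta=2\log(N/\delta)$, and let $\delta\to0$.

(i) For small enough $\gamma$, the cost of Algorithm 2 is at most $B_f((1+\eta)\beta)$ with probability tending to one.

(ii) For any policies that err with probability at most $\delta$, the cost exceeds $B_f((1-\eta)\beta)$ with probability tending to one.

Let $\bar\Phi$ be the standard normal tail, let $\psi(z)=\int_z^\infty\bar\Phi(u)\,du$, and let $p_x$ be the prior density of $f(x)$ at $h$. With $J_S=J_S(B)$, define
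$$
\Psi(B,\epsilon)=\sum_{x\in\Omega}\frac{2p_x}{\sqrt{J_x}}\,\psi\big(\epsilon\sqrt{J_x}\big)+\sum_{S\subset\Omega,\ |S|\ge2}\epsilon^{|S|}e^{-\epsilon^2J_S/2}.
$$
The term indexed by $S$ accounts for all points of $S$ being near the threshold at once.

**Theorem 5.** Assume (A2)–(A4) and that the Gram matrix on $\Omega$ is nonsingular. Let $\epsilon=\epsilon(B)\ge0$ satisfy $\ell(B)\,\epsilon^2J_\Omega(B)\to0$. Fix $\eta\in(0,1)$. For each small enough $\gamma$ and all large $B$:

(i) Algorithm 3 errs with probability at most $(1+\eta)\,\Psi(B,(1-\eta)\epsilon)$.

(ii) Every policy of cost at most $B$ errs with probability at least $(1-\eta)\,\Psi(B,(1+\eta)\epsilon)$.

Theorems 4 and 5 are proved in Appendices E and F.

## 6 Examples

We evaluate the bounds in two settings.

**Discrete inputs.** The union of the supports is a finite set that contains $\Omega$ and has a nonsingular Gram matrix. Put $g_a(x)=P_a(\{x\})$ and $\vartheta=C_k=1$.

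**Matérn kernels.** Let $D=\mathbb R^d$, $q=\nu+d/2$ and
$$
k(s,s')=(2\pi)^{-d}\int e^{i\omega\cdot(s-s')}A(\varkappa^2+|\omega|^2)^{-q}\,d\omega .
$$
Suppose the $P_a$ have densities $g_a$ that are continuous at each $x\in\Omega$, with $\sum_ag_a(x)>0$. Put
$$
\vartheta=\frac{2\nu}{2\nu+d},\qquad C_k^{-1}=(2\pi)^{-d}\int\frac{d\omega}{1+|\omega|^{2q}/A}.
$$

In both settings let $g_w=\sum_aw_ag_a/v_a$. The Matérn case of the next limit is due to Pauwels et al. (2018). Appendix G gives a proof under the present hypotheses.

**Proposition 1.** As $B\to\infty$, we have $B^{-\vartheta}\tau_x(V(Bw))\to C_k\,g_w(x)^\vartheta$, locally uniformly in $w$. Hence
$$
J_S(B)\sim\Gamma_SB^\vartheta,\qquad \Gamma_S=C_k\Big(\max_{c\cdot w\le1}\min_{x\in S}g_w(x)\Big)^\vartheta .
$$

Each $\Gamma_S$ is computed by a linear program. Under (A4), substitution into Theorems 2, 4 and 5 gives the following optimal costs. Our algorithms attain each within a factor arbitrarily close to one. In the last two rows, the cost is the least budget that allows error probability $\delta$.

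| Task | Optimal cost, to first order |
|---|---|
| Condition (4), $\beta/\epsilon^2\to\infty$ | $\big(\beta/(\Gamma_\Omega\epsilon^2)\big)^{1/\vartheta}$ |
| Fixed confidence, $\delta\to0$ | $\min\{c\cdot w:\ C_kg_w(x)^\vartheta\ge2\log(1/\delta)/\Delta_x^2\text{ for all }x\}$ |
| Fixed budget, $\delta\to0$, $\epsilon=o(\delta)$ | $\big(\sqrt{2/\pi}\;\delta^{-1}\sum_xp_x\Gamma_{\{x\}}^{-1/2}\big)^{2/\vartheta}$ |
| Fixed budget, $\delta=\epsilon^\zeta\to0$, $\zeta>1$ | $\big(2\epsilon^{-2}\log(1/\epsilon)\max_{S\ne\emptyset}(\zeta-\lvert S\rvert)/\Gamma_S\big)^{1/\vartheta}$ |

The third row uses $2\psi(0)=\sqrt{2/\pi}$. For the fourth, put $B^\vartheta=2t\epsilon^{-2}\log(1/\epsilon)$. The term of $\Psi$ indexed by $S$ is then $\epsilon^{|S|+t\Gamma_S+o(1)}$, and (A4) gives the condition on $\epsilon$ in Theorem 5.

To compare with (1) in the Matérn setting, fix $\beta$. Repeated trials at one point $s$ near $x$ leave a variance of at least $\operatorname{Var}(f(x)\mid f(s))$, which is at least a constant times $|s-x|^2$. Hence $r_0=O(\epsilon)$ and $\tilde p^*=O(\epsilon^d)$, so (1) is at least of order $\epsilon^{-2-d}$. The first row of the table is of order $\epsilon^{-2-d/\nu}$, which is polynomially smaller when $\nu>1$.

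The first row also covers untruncated Gaussian perturbations. Let the planner ignore all inputs outside a ball that contains $\Omega$ in its interior. Theorem 2(i) applies to the truncated operators, which satisfy (A4), and Proposition 1 gives the same constant for them. The bound on expected cost in Theorem 2(ii) does not need (A4).

## 7 Conclusion

Once single observations have small leverage, not knowing the input distributions costs nothing to first order, and the optimal cost of LSE is governed by convex design problems. These guarantees concern new algorithms, not the acquisition function of IKIT. Theorems 4 and 5 are asymptotic for a fixed instance. A factor $\log(m/\gamma)$ remains between the exponents in Theorems 2 and 3.

## Appendix

### A Proof of Lemma 1

We use Theorem 7.7.1 of Tropp (2015). Let $Y$ be a sum of independent centred symmetric matrices whose largest eigenvalues are at most $L$, and let $\mathbb EY^2\preceq Q$. Then, for $t\ge\|Q\|^{1/2}+L/3$,
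$$
P(\lambda_{\max}(Y)\ge t)\le4\,\frac{\operatorname{tr}Q}{\|Q\|}\exp\Big(-\frac{t^2/2}{\|Q\|+Lt/3}\Big).
$$

Fix $a$ and an integer $1\le l\le2B/c_{\min}$. Put $\varsigma=\ell(B)/(b\gamma)$. We may assume $\varsigma\le1/2$, since otherwise $\xi(B)>1$. Let
$$
H=\gamma lM_a+bG_B,\qquad Z_i=v_a^{-1}H^{-1/2}\big(\phi(s_{a,i})\otimes\phi(s_{a,i})\big)H^{-1/2},
$$
and $Y=\sum_{i\le l}(Z_i-\mathbb EZ_i)$. Each $Z_i$ is positive, has rank at most one, and has norm at most $\ell(B)/b=\gamma\varsigma$. Also $\sum_i\mathbb EZ_i\preceq I/\gamma$. Therefore $\sum_i\mathbb EZ_i^2$ has norm at most $\varsigma$ and trace at most $l\varsigma$.

The same two bounds hold for $\mathbb E(\Pi Y\Pi)^2$, for any finite-rank orthogonal projection $\Pi$. Raising its top eigenvalue to $\varsigma$ gives a matrix $Q$ with $\|Q\|=\varsigma$ and $\operatorname{tr}Q\le(l+1)\varsigma$. Apply the inequality to $\pm\Pi Y\Pi$ with $L=\varsigma$ and $t=1$, and let $\Pi$ increase to $I$. This yields
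$$
P(\|Y\|>1)\le8(l+1)e^{-1/(3\varsigma)}.
$$

The sum of these probabilities over $a$ and $l$ is at most $\xi(B)$. Outside their union,
$$
\pm(\hat M_a(l)-M_a)\preceq\gamma M_a+bG_B/l
$$
for all $a$ and $l$. Take $l=n_a$, multiply by $w_a$ and sum over $a$ to obtain (5). ∎

We record two consequences on $\mathcal G_B$. Both use $b\chi_n(n)\le mb\le\gamma/4$. First, if $c\cdot n\le2B$, then
$$
\hat V_n(n)\succeq(1-\gamma)V(n)-\tfrac\gamma4G_B. \tag{6}
$$
Second, if $c\cdot n\le tB$ with $1\le t\le2$, then
$$
\hat V_n(n)\preceq t(1+\gamma)V(n/t)+t\gamma G_B=t(1+2\gamma)V(w),\qquad c\cdot w\le B, \tag{7}
$$
where $w$ is a convex combination of $n/t$ and $Bw^0$.

### B Proof of Theorem 1

The steps taken at a scale $R'$ have total weight at most one, so they contribute at most $R'$ to $c\cdot y$. Summing over the dyadic scales below $\gamma R$ shows that the steps that are no longer live contribute at most $2\gamma R$. The live steps contribute at most $R$. Hence
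$$
c\cdot y\le E+(1+2\gamma)R. \tag{8}
$$
Every step either makes $W=1$ or doubles a coordinate of $y$. Thus there are finitely many steps at each scale, and $E\to\infty$ unless the algorithm halts.

Let $E^*=\bar c\,(2T^*+8\log(N/\delta'))/\tilde p^*$, and consider the first $\lceil E^*w_a^0\rceil$ inputs of every action. The number that lie in $\mathscr N(x;r_0)$ is a sum of independent indicators with mean at least $2T^*+8\log(N/\delta')$. By the Chernoff bound, it is below half its mean with probability at most $\delta'/N$.

So with probability at least $1-\delta'$, the algorithm halts by the time $E=E^*$. All steps up to that time were taken at scales at most $E^*/\gamma$. By (8), the cost is at most $2E^*/\gamma+c_\Sigma$, which is the stated bound.

Letting $\delta'\to0$ proves almost sure termination. The same argument applies to any finite targets, and hence to Algorithm 2. At termination, each label has posterior error probability at most $\bar\Phi(\sqrt\beta)\le\delta/N$. ∎

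### C Proof of Theorem 2

We first prove two facts, on $\mathcal G_B$ and while $c\cdot n\le2B$. They apply to Algorithm 3 as well.

Whenever a plan is computed we have $n\ge\gamma Rw^0$, so $b\chi_n(Rw^0)\le mb/\gamma\le1/4$. By (5), $\hat V_n(Rw^0)\succeq G_B/2$ if $R\ge B$, and $\hat V_n(Rw^0)\preceq3G_B$ if $R\le2B$. A second use of (5) gives the first fact:
$$
\bar V(w)\succeq(1-\gamma)V(w)\quad\text{if }R\ge B, \tag{9}
$$
$$
\bar V(w)\preceq(1+\gamma)V(w)+7b\,\chi_n(w)G_B\quad\text{if }R\le2B. \tag{10}
$$

The second fact is that the planned precision is actually obtained.

**Lemma 2.** Suppose that $W$ reaches one at a scale $R\le2B$, and that $E$ is then raised to $2\gamma B$. Let $\bar V_i$ be the operator used to plan step $i$. At that time,
$$
\sigma_t^{-2}(x)\ge\frac{1-2\gamma}{1+2\gamma}\sum_{i\text{ live}}\alpha_i\,\tau_x\big(\bar V_i(w^{(i)})\big).
$$

*Proof.* Before the first live step, $y\ge\gamma^2Rw^0$. After the last one, (8) gives $c\cdot y\le2R$, so $y\le2Rw^0/\lambda$. In any step $\alpha w_a/y_a\le1$, and therefore
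$$
\alpha w_a/n_a\le\alpha w_a/y_a\le\log_2(1+\alpha w_a/y_a).
$$
Let $n^{(i)}$ be the counts before step $i$. Since $y$ never decreases, telescoping gives
$$
\sum_{i\text{ live}}\alpha_i\chi_{n^{(i)}}(w^{(i)})\le\Lambda .
$$
Put $\bar w=\sum_{i\text{ live}}\alpha_iw^{(i)}$. By (10) and $7b\Lambda=\gamma$,
$$
\sum_{i\text{ live}}\alpha_i\bar V_i(w^{(i)})\preceq(1+\gamma)V(\bar w)+\gamma G_B\preceq(1+2\gamma)V(\bar w+\gamma Bw^0).
$$
At the end, $n\ge\bar w+2\gamma Bw^0$. Since $2\gamma(1-\gamma)-\gamma/4\ge\gamma$, inequality (6) gives
$$
\hat V_n(n)\succeq(1-2\gamma)V(\bar w+\gamma Bw^0).
$$
Combine the last two displays, and use that $\tau_x$ is increasing, homogeneous and concave. ∎

*Proof of (i).* Work on $\mathcal G_B$, and let $w^*$ attain $B^*((1+7\gamma)j)$. We show by induction over the loop that $R\le2B$ and that every plan costs at most $B$. As long as this holds and $E\le2\gamma B$, the total cost is at most
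$$
2\gamma B+B+4\gamma B+c_\Sigma\le(1+7\gamma)B\le2B .
$$
The four terms come from exploration, live steps, other steps and rounding. So (9) and (10) are available at the next iteration.

If $R<B$, the induction step is immediate. If $R\ge B$, then (9) and $(1-\gamma)(1+7\gamma)\ge1+5\gamma$ show that $w^*$ is feasible in line 2(a). The scale is then not doubled, and the plan costs at most $B$.

Hence, unless the algorithm halts earlier, the loop ends with $R\le2B$. Since $(1+5\gamma)(1-2\gamma)\ge1+2\gamma$, Lemma 2 shows that (4) holds by the time $E=2\gamma B$.

*Proof of (ii).* We may assume that the expected cost is finite. Let $n$ be the final counts. For each $u$ with $u(x)=1$ we have $j_x\le\langle u,\hat V_n(n)u\rangle$. By Wald's identity, the right side has expectation $\langle u,V(\mathbb En)u\rangle$. Thus $\mathbb En$ is feasible in the definition of $B^*(j)$, which proves the first claim.

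If $\mathcal G_B$ holds and $c\cdot n\le B$, then (7) with $t=1$ gives $B^*(j/(1+2\gamma))\le B$. This proves the second claim. ∎

### D Proof of Theorem 3

We use the standard change of measure for bandits (Auer et al., 2002). Let $D=\{x,x'\}$ and $\Omega=\{x\}$. Let $k$ be the identity matrix, $v_a=1$ and $j=l+2$. The precision at $x$ is one plus the number of trials that land on $x$, so $l+1$ such trials are needed.

In instance $a$, action $a$ lands on $x$ with probability $p'=(1+20\gamma)/4\le1/2$. Every other action does so with probability $1/4$. Then
$$
B=\frac{(1+7\gamma)(l+2)-1}{p'}.
$$
We have $l+2\le(1+\gamma)l$, and $(1+7\gamma)^2(1+\gamma)\le1+20\gamma$ for $\gamma\le1/20$. Hence $(1+7\gamma)B\le4l$. Also $1/\ell(B)=1+B\bar p$, where $\bar p\in[1/4,p']$ is the average landing probability. This value lies in $[l/2,2l]$.

Continue the policy arbitrarily until it has made $4l$ trials. Let $F$ be the event that at most $l$ of the first $4l$ trials land on $x$. On $F$, the cost exceeds $4l$.

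Let $\mathbb P_a$ be the law of these trials in instance $a$, and let $\mathbb P_0$ be their law when all landing probabilities are $1/4$. A binomial variable with integer mean has that mean as a median, so $\mathbb P_0(F)\ge1/2$.

Under $\mathbb P_0$, some action $a$ is used at most $4l/m$ times in expectation. Given the inputs, the responses have the same law in all instances. The chain rule for relative entropy therefore gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{4l}m\cdot\frac{(p'-1/4)^2}{p'(1-p')}\le\frac{1600\,l\gamma^2}{3m}.
$$
By data processing, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\ge\frac12\log(1/\mathbb P_a(F))-\log2$. Together with $l\le2/\ell(B)$, this gives the theorem. ∎

### E Proof of Theorem 4

By (3), $B_f(u)\to\infty$ as $u\to\infty$, for every $f$. The inputs are independent of $f$. We may therefore apply Lemma 1 and Theorem 2 conditionally on $f$, with budgets that depend on $f$. Their failure probabilities tend to zero by (A4) and dominated convergence.

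We also use that $(f(x)-\mu_T(x))/\sigma_T(x)$ is standard normal at any almost surely finite stopping time $T$.

(i) Let the first two runs finish, which can only increase the cost. After either run, $\sigma_t(x)\le\beta^{-1/4}$. So $\hat\Delta_x$, and the value of $|\mu_t(x)-h|+\epsilon$ after the second run, both tend to $\Delta_x$ in probability. After the second run we also have $\beta^{1/2}\sigma_t(x)\le\hat\Delta_x/\sqrt{1+\gamma}$. With probability tending to one, all points are then classified, and the second targets are at most $(1+2\gamma)\beta/\Delta_x^2$.

Put $B=B_f((1+2\gamma)(1+7\gamma)\beta)$. By (3), the first targets satisfy $B^*((1+7\gamma)j)\le\gamma B$ for large $\beta$. Apply Theorem 2(i) to the first run with budget $\gamma B$. Apply it to the second run, conditionally on the first, with budget $B$. With probability tending to one, the total cost is at most
$$
(1+\gamma)(1+7\gamma)B\le B_f\big((1+\gamma)(1+2\gamma)(1+7\gamma)^2\beta\big),
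$$
again by (3). For small $\gamma$, this is at most $B_f((1+\eta)\beta)$.

(ii) Let $T$ be the stopping time. By Markov's inequality, the posterior error probability is at most $\beta\delta$ with probability at least $1-1/\beta$. Either label of $x$ has posterior error probability at least $\bar\Phi((|\mu_T(x)-h|+\epsilon)/\sigma_T(x))$. Moreover $\bar\Phi^{-1}(\beta\delta)\sim\sqrt\beta$. Hence, with probability tending to one, for all $x$,
$$
\frac{\Delta_x}{\sigma_T(x)}\ge\bar\Phi^{-1}(\beta\delta)-\frac{|f(x)-\mu_T(x)|}{\sigma_T(x)}\ge\sqrt{(1-\eta/2)\beta}.
$$

Choose $\gamma$ so that $u=(1-\eta/2)/(1+2\gamma)>1-\eta$, and put $B=B_f((1-\eta)\beta)$. Suppose that the display holds, that $\mathcal G_B$ holds, and that the cost is at most $B$. Then (7) gives $B_f(u\beta)\le B$. But (3) gives $B_f(u\beta)\ge uB/(1-\eta)>B$, a contradiction. ∎

### F Proof of Theorem 5

Let $\Psi_1$ be the first sum in $\Psi$. Put $J_*=\min_xJ_x$, which tends to infinity, and $z=\epsilon\sqrt{J_*}$. By (3), $\epsilon^2J_S\ge\lambda z^2$ for all $S$. Passing to subsequences, we may assume that $z$ is bounded or that $z\to\infty$.

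Take $\gamma$ so small that $1-8\gamma>(1-\eta)^2$ and $1+5\gamma<(1+\eta)^2$. Constants $C$ depend only on the instance, and constants $C_\gamma$ may also depend on $\gamma$.

We have $\Psi_1(B,\epsilon)\ge C^{-1}J_*^{-1/2}\psi(z)$. Thus
$$
\log(1/\Psi_1(B,\epsilon))=O(\log B+z^2)=o(1/\ell(B)),
$$
and so $\xi(B)=o(\Psi_1(B,\epsilon))$. We may therefore condition on an arbitrary array $(s_{a,i})$ in $\mathcal G_B$. All estimates below are uniform over such arrays.

The subscript $\circ$ refers to the counts $n^\circ=\lceil\gamma Bw^0\rceil$. By (6) and (2),
$$
V_\circ:=\hat V_{n^\circ}(n^\circ)\succeq\tfrac\gamma2G_B,\qquad\sigma_\circ^2(x)\le2\rho/J_*. \tag{11}
$$

We need two Gaussian facts. Integrating the corresponding inequality for the normal density twice gives
$$
\psi(u+t)\le e^{-t^2/2}\psi(u)\qquad(u,t\ge0). \tag{12}
$$
Next, let $\mu\sim\mathcal N(0,k(x,x)-\sigma^2)$. As $\sigma\to0$, uniformly in $\epsilon\ge0$,
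$$
\mathrm{err}_x(\sigma):=\mathbb E\,\bar\Phi\Big(\frac{|\mu-h|+\epsilon}\sigma\Big)=(1+o(1))\,2p_x\,\sigma\,\psi(\epsilon/\sigma). \tag{13}
$$
To see this, substitute $\mu=h+\sigma u$. The function $\bar\Phi(|u|+\epsilon/\sigma)$ has integral $2\psi(\epsilon/\sigma)$. By (12), at most a fraction $e^{-t^2/2}$ of this comes from $|u|>t$. The density of $\mu$ is bounded, and tends to $p_x$ uniformly for $|u|\le t$.

**Upper bound.** There are three ways to err.

*A point outside $\hat S$.* By (11) and $\rho\ge10$, we have $r/\sigma_\circ(x)\ge\rho+z\sqrt{\rho/2}\ge\rho+z$. The density of $\mu_\circ(x)$ is bounded. So $x$ is left out of $\hat S$ and mislabelled with probability at most
$$
C\sigma_\circ(x)\,\psi\big(r/\sigma_\circ(x)\big)\le C\sqrt\rho\,e^{-\rho^2/2}\,\Psi_1(B,\epsilon).
$$
The coefficient tends to zero with $\gamma$.

For the other two cases, observe that on $\{\hat S=S\}$ the final counts are a fixed vector $n^S$, since the plans do not use the responses. By (2), (9) and Lemma 2, the final precision at each $x\in S$ is at least
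$$
\frac{1-2\gamma}{1+2\gamma}(1-\gamma)(1-3\gamma)J_S\ge(1-8\gamma)J_S .
$$

*The point $x$, when $\hat S=\{x\}$.* This event implies that the sign rule for the fixed design $n^{\{x\}}$ errs at $x$. The latter has probability $\mathrm{err}_x(\sigma)$ for some $\sigma$ with $\sigma^{-2}\ge(1-8\gamma)J_x$. Since $\sigma\psi(\epsilon/\sigma)$ increases with $\sigma$, (13) bounds the sum over $x$ by
$$
(1+o(1))(1-8\gamma)^{-1/2}\,\Psi_1(B,(1-\eta)\epsilon).
$$

*A point of $S$, when $\hat S=S$ and $|S|\ge2$.* The vector $\mu_\circ|_S$ is Gaussian, and its covariance tends to the nonsingular Gram matrix $K_S$. Hence $P(\hat S=S)\le Cr^{|S|}$. This case has probability at most
$$
C_\gamma\big(\epsilon+J_*^{-1/2}\big)^{|S|}\,e^{-(1-8\gamma)\epsilon^2J_S/2}.
$$
If $z$ is bounded, this is $O(1/J_*)=o(\Psi_1(B,\epsilon))$. If $z\to\infty$, it is negligible compared with the term of $\Psi(B,(1-\eta)\epsilon)$ indexed by $S$.

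Adding the three bounds proves (i) for small $\gamma$.

**Lower bound.** Modify the policy so that it first makes the trials $n^\circ$, and then imitates the original policy, reusing these trials when it needs them. The output is unchanged, and the cost is at most $(1+2\gamma)B$ for large $B$.

Let $T$ be the final time, $V_T$ the final value of $\hat V_n(n)$, and $J'_S=(1+5\gamma)J_S$. By (7) with $t=1+2\gamma$, together with (2) and (11), we always have
$$
\min_{x\in S}\sigma_T^{-2}(x)\le J'_S\ \text{ for every }S,\qquad V_T\preceq4\rho V_\circ. \tag{14}
$$

*Case 1: $z$ is bounded.* Fix $x$. After time $T$, reveal one more observation of $f(x)$, with noise precision $J'_x-\sigma_T^{-2}(x)\ge0$. The posterior becomes $\mathcal N(\mu,\sigma^2)$ with the deterministic variance $\sigma^2=1/J'_x$. Hence $f(x)-\mu$ is independent of $\mu$. Dividing characteristic functions gives $\mu\sim\mathcal N(0,k(x,x)-\sigma^2)$.

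Put $t=J_*^{-1/3}$. Let $F_x$ be the event that the output errs at $x$ and $|f(x)-h|\le2t$. Either label errs with conditional probability at least $\bar\Phi((|\mu-h|+\epsilon)/\sigma)$. Restricting to $|\mu-h|\le t$, and then to $|f(x)-\mu|\le t$, gives
$$
P(F_x)\ge\mathrm{err}_x(\sigma)-3\bar\Phi(t/\sigma).
$$
For $x\ne x'$ we have $P(F_x\cap F_{x'})\le Ct^2$. Both $\bar\Phi(t/\sigma)$ and $t^2$ are $o(J_*^{-1/2})$. Bonferroni's inequality and (13) show that the error probability is at least
$$
(1-o(1))(1+5\gamma)^{-1/2}\,\Psi_1(B,(1+\eta)\epsilon).
$$
The second sum in $\Psi$ is $O(1/J_*)$, and so is negligible. This proves (ii) in this case.

*Case 2: $z\to\infty$.* Fix a nonempty $S$ and put $\theta=f|_S$. For $i\in\{\circ,T\}$, let $\pi_i$ be the posterior density of $\theta$, with mean $\mu_i$ and covariance $\Sigma_i$. Define
$$
Z_i=(\theta-\mu_i)^\top\Sigma_i^{-1}(\theta-\mu_i),\qquad X=\pi_\circ(\theta)/\pi_T(\theta).
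$$
By (14), $\Sigma_\circ\preceq4\rho\Sigma_T$. Therefore
$$
Z_T=Z_\circ+2\log X+\log\frac{\det\Sigma_\circ}{\det\Sigma_T}\le Z_\circ+2X+|S|\log(4\rho). \tag{15}
$$

Let $Q$ be the cube defined by $|\theta_x-h|\le(J'_S)^{-1/2}$ for all $x\in S$. Then $P(\theta\in Q)\ge C^{-1}J_S^{-|S|/2}$. Conditioning on the final data gives
$$
\mathbb E[X1_Q(\theta)]=\mathbb E\int_Q\pi_\circ=P(\theta\in Q).
$$
The design $n^\circ$ is fixed. Given $\theta$, the vector $\theta-\mu_\circ$ thus has mean $\Sigma_\circ K_S^{-1}\theta$ and covariance at most $\Sigma_\circ$. It follows that
$$
\mathbb E[Z_\circ\mid\theta]\le|S|+\theta^\top K_S^{-1}\theta ,
$$
which is bounded on $Q$. By (15) and Markov's inequality, there is a constant $K$, independent of $B$, with $P(Z_T\le K^2\mid\theta\in Q)\ge1/2$.

Let $x^*$ maximize $\sigma_T$ over $S$. By (14), $\sigma_T(x^*)\ge(J'_S)^{-1/2}$. If $\theta\in Q$ and $Z_T\le K^2$, then
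$$
|\mu_T(x^*)-h|\le(K+1)\,\sigma_T(x^*).
$$
This last event is determined by the data, and its probability is at least $P(\theta\in Q)/2$. On it, the posterior error probability is at least $\bar\Phi(K+1+\epsilon\sqrt{J'_S})$. Put $z_S=\epsilon\sqrt{J_S}$, which tends to infinity. The error probability is at least
$$
C^{-1}J_S^{-|S|/2}\,\bar\Phi\big(K+1+\sqrt{1+5\gamma}\,z_S\big).
$$
The term of $\Psi(B,(1+\eta)\epsilon)$ indexed by $S$, singletons included, is at most
$$
CJ_S^{-|S|/2}z_S^{|S|}e^{-(1+\eta)^2z_S^2/2}.
$$
Since $1+5\gamma<(1+\eta)^2$, the ratio of the first display to the second tends to infinity. There are finitely many sets $S$, so (ii) follows. ∎

### G Proof of Proposition 1

The functions of $w$ are coordinatewise increasing, and their claimed limit is continuous. It is therefore enough to prove pointwise convergence. Put $g=g_w(x)$.

For discrete inputs, $\tau_x(V(Bw))\ge Bg$. Testing with a function equal to one at $x$ and zero on the rest of the support gives $\tau_x(V(Bw))\le Bg+O(1)$.

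For the Matérn kernel, monotonicity lets us assume $g>0$. Put $t=B^{-1/(2q)}$, so that $t^{d-2q}=Bt^d=B^\vartheta$. Frequency integrals below include the factor $(2\pi)^{-d}$. Scaling gives
$$
\int(g+|\omega|^{2q}/A)^{-1}=(C_kg^\vartheta)^{-1}.
$$

For the upper bound, take $u(s)=U((s-x)/t)$ with $U\in C_c^\infty$ and $U(0)=1$. Then
$$
B^{-\vartheta}\langle u,V(Bw)u\rangle\to\int|\hat U|^2\,(g+|\omega|^{2q}/A).
$$
By Cauchy–Schwarz and the density of $C_c^\infty$ in the Sobolev space $H^q$, the infimum of this limit over $U$ is $C_kg^\vartheta$.

For the lower bound, take $F\in C_c^\infty$ and put $F_t(s)=t^{-d}F((s-x)/t)$. Write $u(x)=(u(x)-\int F_tu)+\int F_tu$. Apply Cauchy–Schwarz to the first term in $\mathcal H$, and to the second in $L^2(Bg_w\,ds)$. This gives
$$
\limsup_{B\to\infty}\frac{B^\vartheta}{\tau_x(V(Bw))}\le\int\Big(A|\omega|^{-2q}|1-\hat F|^2+\frac{|\hat F|^2}g\Big).
$$
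The pointwise minimum of the integrand over the value of $\hat F$ is $(g+|\omega|^{2q}/A)^{-1}$. It remains to approach this minimum with $F\in C_c^\infty$.

Fix an integer $l\ge q/2$ and a function $F_0\in C_c^\infty$ with $1-\hat F_0=O(|\omega|^{2l})$ at zero. Take $\hat F=\hat F_0+|\omega|^{2l}\hat U$ with $U\in C_c^\infty$. The weight $|\omega|^{4l}(A|\omega|^{-2q}+1/g)$ is polynomially bounded, so the transforms $\hat U$ are dense in the corresponding weighted $L^2$ space. Hence the integral can be made arbitrarily close to $(C_kg^\vartheta)^{-1}$. ∎
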